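# Exact Asymptotic Minimax Power of Tests on a Gaussian Factor Model against Multiple and Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar and Reiß test a Gaussian factor model with observed factors by the largest multiple correlation and by the largest partial correlation of the errors. We determine how far these two tests can be improved when the dimension $p$ and the residual degrees of freedom $n$ satisfy $p/n\to c\in(0,\infty)$. For each test, the alternative contains every error covariance matrix for which the parameter targeted by the test is at least $2r\sqrt{\ln p/n}$. We find the limit of the minimax power for every $r$, apart from one critical value when $c<1$. For $c<1$ the limit equals the level up to a first threshold, rises along an explicit curve, and jumps to one at a second threshold. The multiple correlation test attains the second threshold. The partial correlation test does not: its threshold can be lowered by the factor $\sqrt{1-c/2}$, and no further. For $c=1$ every separation of larger order than $\sqrt{\ln p/n}$ can be detected consistently. For $c>1$ no separation suffices for uniform consistency.

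## 1 Introduction

A factor model asserts that a few common variables explain all correlation among many observed series. Consider

$$X_t=Bf_t+u_t,\qquad t=1,\dots,T.\tag{1}$$

The observed factors $f_t$ are i.i.d. with a nondegenerate centred $K$-variate normal law. The errors $u_t$ are i.i.d. $\mathcal N_p(0,\Sigma)$ and independent of the factors. The matrices $B$ and $\Sigma=(\sigma_{ij})>0$ are unknown. The null hypothesis $H_0$ says that $\Omega=\Sigma^{-1}=(\omega_{ij})$ is diagonal. We put $n=T-K$.

Bodnar and Reiß [2] propose three tests of $H_0$ for $p<n$. One is the likelihood ratio test. The other two, $T_{pr}$ and $T_{el}$, reject for large sample values of

$$\Lambda_{pr}=\max_j\lambda_j,\quad \lambda_j=\sigma_{jj}\omega_{jj}-1,\qquad\qquad \Lambda_{el}=\max_{i<j}|\psi_{ij}|,\quad \psi_{ij}=\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}}.\tag{2}$$

Here $\lambda_j/(1+\lambda_j)$ is the squared multiple correlation of the $j$th error with all others, and $-\psi_{ij}$ is a partial correlation. They derive the marginal laws of the statistics, exactly and in the regimes $p/n\to c<1$ and $n-p\to d$, and compare powers by simulation. We ask whether any other test detects smaller values of (2).

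Existing optimality results concern other alternatives. Cai and Ma [5] and Leung and Shao [12] treat separation in Frobenius norm. Onatski, Moreira and Hallin [15] find the power envelope against one spiked eigenvalue with an unknown eigenvector, and Hansen, Ploberger and Tong [9] find it against dense isotropic alternatives. For the largest *marginal* correlation, the rate $\sqrt{\ln p/n}$ is optimal (Han, Chen and Liu [8]; see Chen and Liu [6] for a sharp constant). The same rate holds for precision matrices under sparsity and eigenvalue conditions (see, e.g., Xia and Li [17]). Narang, Perkins and Wee [14] study the detection of one planted star in a random graph.

These results do not determine the minimax power for (2). A multiple or partial correlation depends on the whole matrix $\Sigma$, and a small eigenvalue can make it large while all marginal correlations stay small.

We obtain the limit of the minimax power for both quantities in (2) when $p/n\to c\in(0,\infty)$, with no restriction on $\Sigma$. One critical separation is excluded when $c<1$. The least favourable alternatives attach one or two variables to a hidden direction of reduced variance. This direction increases (2) but can itself be detected with nontrivial probability. The balance of the two effects gives a window in which the minimax power lies strictly between the level and one.

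Several ingredients come from earlier work. The function $\pi$ in (4) is the envelope of [15], and the variable $\xi$ in the appendix is, up to centring, their log-likelihood approximation evaluated at a negative spike. Our prior is built on that of Kiefer and Schwartz [11] and is analysed by the truncated second moment method (see Ingster and Suslina [10]). Regularized log-determinant tests appear in Choi, Ng and Lim [7].

Section 2 formulates the problem and Section 3 states its solution. Section 4 gives the least favourable alternatives and Section 5 the matching tests. Section 6 compares $T_{pr}$ and $T_{el}$ with the optimum, and Section 7 is a summary. All proofs are collected in the appendix.

## 2 Mathematical Motivation

Fix $\alpha\in(0,1)$, and let $\bullet$ stand for either $pr$ or $el$. The minimax power is

$$\beta_n^\bullet(\rho)=\sup_\phi\ \inf_{B,\ \Sigma:\ \Lambda_\bullet\ge\rho}\mathbb E_{B,\Sigma}\,\phi ,$$

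where $\phi$ ranges over all randomized tests of $H_0$ of level $\alpha$ based on $(X_t,f_t)_{t\le T}$. We always take $\rho>0$, and $\rho<1$ if $\bullet=el$. The function $\beta_n^\bullet$ is nondecreasing.

Let $X=(X_1,\dots,X_T)$ and $F=(f_1,\dots,f_T)$. Choose an orthogonal matrix $(O_1,O_2)$, measurable in $F$, such that $O_2$ has $n$ columns and $FO_2=0$. The $n\times p$ matrix $Y=n^{-1/2}(XO_2)^\top$ has i.i.d. $\mathcal N_p(0,\Sigma/n)$ rows. The residual covariance matrix is $S=Y^\top Y$, and $\hat R$ denotes its correlation matrix. In the notation of [2], $nS=V_{11}^{-1}$.

**Lemma 1.** *The value of $\beta_n^\bullet(\rho)$ does not change if only tests based on $Y$ are allowed.*

The next lemma explains why two statistics are needed. Either $\Sigma$ has a small eigenvalue, which shows in the determinant of a shrunken version of $\Sigma$, or the entries of the shrunken inverse control (2).

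**Lemma 2.** *Let $\Sigma$ be a correlation matrix with smallest eigenvalue $\mu>0$, and let $0<\theta<1$ and $0<\tau\le1$. Put*

$$\Gamma=\Sigma-I,\qquad \Sigma_\tau=I+\tau\Gamma,\qquad\gamma=\frac{1-\theta}{1-\tau\theta},\qquad N=\frac{\Sigma_\tau^{-1}-I+\tau\Gamma}{\gamma\tau^2}.$$

*Then:*

*(a) If $\mu\le1-\theta$, we have $-\ln\det\Sigma_\tau\ge-\ln(1-\tau\theta)-\tau\theta$.*

*(b) If $\mu\ge1-\theta$ or $\tau=1$, we have for all $i\ne j$*

$$N_{jj}\ge\lambda_j,\qquad \tfrac14(N_{ii}+N_{jj})+\left|\tfrac12N_{ij}-\sigma_{ij}\right|\ge|\psi_{ij}|.$$

## 3 Minimax Power under High-Dimensional Asymptotics

From now on, model (1) holds, $n\to\infty$ and $c_n=p/n\to c\in(0,\infty)$. The number of factors is arbitrary. Put

$$\varepsilon_n=2\sqrt{\frac{\ln p}{n}},\qquad c_*=\min(c,1).$$

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For $0\le\theta\le c_*$ define, wherever the expressions are finite,

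$$r_{pr}(\theta)=\frac{\sqrt{c-\theta^2}}{1-\theta},\qquad r_{el}(\theta)=\sqrt{1+\tfrac12r_{pr}(\theta)^2},\tag{3}$$

$$s(\theta)=\left\{-\frac12\ln\Big(1-\frac{\theta^2}{c}\Big)-\frac{\theta^2}{2c}\right\}^{1/2},\qquad\pi(\theta)=\Phi\{s(\theta)-z_{1-\alpha}\}.\tag{4}$$

The derivative of $r_{pr}^2$ is $2(c-\theta)/(1-\theta)^3$. Hence both functions in (3) are strictly increasing on $[0,c_*)$. They are unbounded if $c\ge1$.

**Theorem 1.** *Let $\rho_n/\varepsilon_n\to r\in[0,\infty]$. Then, for $\bullet\in\{pr,el\}$:*

*(a) If $r\le r_\bullet(0)$, we have $\beta_n^\bullet(\rho_n)\to\alpha$.*

*(b) If $r=r_\bullet(\theta)$ with $0<\theta<c_*$, we have $\beta_n^\bullet(\rho_n)\to\pi(\theta)$.*

*(c) If $c<1$ and $r>r_\bullet(c)$, or if $c=1$ and $r=\infty$, we have $\beta_n^\bullet(\rho_n)\to1$.*

*(d) If $c>1$ and $r=\infty$, we have $\beta_n^\bullet(\rho_n)\to\pi(1)<1$.*

For $c<1$, the windows in part (b) are

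$$\sqrt c<r<\sqrt{\frac{c}{1-c}}\quad(\bullet=pr),\qquad\qquad\sqrt{1+\frac c2}<r<\sqrt{\frac{1-c/2}{1-c}}\quad(\bullet=el).$$

At the right endpoint the limit jumps from $\pi(c)<1$ to one. For $c\ge1$ the windows extend to infinity. For $\bullet=pr$, the parameter in (b) is

$$\theta=\frac{r^2-\sqrt{c-(1-c)r^2}}{1+r^2}.$$

For $\bullet=el$, replace $r^2$ by $2(r^2-1)$.

## 4 Least Favourable Alternatives

Fix $0<\theta<c_*$. For large $n$ put

$$\tau=\frac{\theta}{c_n},\qquad\kappa=\frac{(1-\theta)(1-\tau)}{\tau},\qquad\gamma=\frac{1-\theta}{1-\tau\theta}.\tag{5}$$

Fix $0<t<1$, and define an integer $q$, a vector $a\in\mathbb R^q$ and a $q\times q$ matrix $E$ as follows.

- For $\bullet=pr$, let $q=1$, $E=0$ and $\theta a^2=t\,r_{pr}(\theta)\varepsilon_n$.
- For $\bullet=el$, let $q=2$, $E=\begin{pmatrix}0&b\\b&0\end{pmatrix}$ and $a=(a_0,a_0)^\top$, where $b=t\varepsilon_n/r_{el}(\theta)$ and $\theta a_0^2=b\,r_{pr}(\theta)^2/2$.

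Choose a set $J$ of $q$ indices uniformly at random. Listing the indices in $J$ first, put

$$\Omega=\begin{pmatrix}I_q+E-(1-\theta)aa^\top&0\\0&(1-\tau/n)I_{p-q}\end{pmatrix}+\begin{pmatrix}a\\\zeta\end{pmatrix}\begin{pmatrix}a\\\zeta\end{pmatrix}^{\!\top},\tag{6}$$

where $\zeta\in\mathbb R^{p-q}$ has density proportional to

$$(\det\Omega)^{-n/2}\exp(-n\kappa|\zeta|^2/2).\tag{7}$$

The rank-one term and the first factor of (7) are the device of Kiefer and Schwartz [11]. The second factor places the variance in the hidden direction near $1-\theta$. The fixed block produces the large multiple or partial correlation. Part (a) of the next theorem uses this prior, and part (b) uses a limiting form without the fixed block.

**Theorem 2.** *For $\bullet\in\{pr,el\}$:*

*(a) If $0<\theta<c_*$ and $0<r<r_\bullet(\theta)$, we have $\limsup\beta_n^\bullet(r\varepsilon_n)\le\pi(\theta)$.*

*(b) If $c>1$, we have $\limsup\beta_n^\bullet(\rho_n)\le\pi(1)$ for every sequence of separations $\rho_n$.*

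## 5 Tests Matching the Lower Bound

With the constants (5), define

$$\hat\Omega=(\hat\omega_{ij})=\frac{1-\theta}{\tau}(\hat R+\kappa I)^{-1},\qquad\hat N=\frac{\hat\Omega-I+\tau(\hat R-I)}{\gamma\tau^2}.$$

The matrix $\hat\Omega$ estimates $\Sigma_\tau^{-1}$ entry by entry, so Lemma 2 suggests the statistics

$$M_{pr}=\max_j\hat N_{jj},\qquad M_{el}=\max_{i<j}\left\{\tfrac14(\hat N_{ii}+\hat N_{jj})+\left|\tfrac12\hat N_{ij}-\hat R_{ij}\right|\right\},\qquad L=-\ln\det(\hat R+\kappa I).$$

We also use the statistic $\sum_{i<j}\hat R_{ij}^2$ of Schott [16]. All four are functions of $\hat R$, so their null quantiles involve no unknown parameters and can be simulated.

If $c<1$, we also allow $\theta=c_n$, which we call the *unregularized case*. Then $\kappa=0$, $\tau=\gamma=1$ and $\hat\Omega=(1-c_n)\hat R^{-1}$. The statistic $M_{pr}$ is equivalent to $T_{pr}$, while

$$M_{el}=\max_{i<j}\left\{\frac{\hat\omega_{ii}+\hat\omega_{jj}-2}{4}+\frac{|\hat\omega_{ij}-\hat R_{ij}|}{2}\right\}.\tag{8}$$

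**Theorem 3.** *For $\bullet\in\{pr,el\}$:*

*(a) Let $c<1$ and $r>r_\bullet(c)$. Reject if the unregularized $M_\bullet$ exceeds its null $(1-\alpha)$-quantile. The power of this test tends to one uniformly over $\Lambda_\bullet\ge r\varepsilon_n$.*

*(b) Let $0<\theta<c_*$, $r>r_\bullet(\theta)$ and $0<\delta<\alpha/2$. Reject if $M_\bullet$ or Schott's statistic exceeds its null $(1-\delta)$-quantile, or if $L$ exceeds its null $(1-\alpha+2\delta)$-quantile. This test has level $\alpha$, and its smallest power over $\Lambda_\bullet\ge r\varepsilon_n$ is at least $\Phi\{s(\theta)-z_{1-\alpha+2\delta}\}-o(1)$.*

## 6 Performance of $T_{pr}$ and $T_{el}$

Let $\hat\psi_{ij}$ be computed from $\hat R^{-1}$ as in (2). The statistics of [2] are $T_{pr}=\max_jT_j$ and $T_{el}=\max_{i<j}T_{ij}$, where

$$T_j=\frac{n-p+1}{p-1}\{(\hat R^{-1})_{jj}-1\},\qquad T_{ij}=(n-p+1)\frac{\hat\psi_{ij}^2}{1-\hat\psi_{ij}^2}.$$

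By Theorems 1 and 2 of [2], $T_j\sim\mathcal F_{p-1,n-p+1}$ whenever $\lambda_j=0$, and $T_{ij}\sim\mathcal F_{1,n-p+1}$ whenever $\psi_{ij}=0$. The critical value is either the exact null quantile of the maximum or the Bonferroni value from these $\mathcal F$-laws.

**Theorem 4.**

*(a) Let $c<1$, and put $r_{pr}^*=\sqrt{c/(1-c)}$ and $r_{el}^*=1/\sqrt{1-c}$. With either critical value, the smallest power of $T_\bullet$ over $\Lambda_\bullet\ge r\varepsilon_n$ tends to one if $r>r_\bullet^*$. It is at most $\alpha+o(1)$ if $0<r<r_\bullet^*$.*

*(b) Let $n-p\to d\in\{1,2,\dots\}$. With the Bonferroni critical value, the smallest power of $T_\bullet$ over $\Lambda_\bullet\ge\rho$ is at most $\alpha+o(1)$ for every fixed $\rho$.*

Since $r^*_{pr}=r_{pr}(c)$, the consistency threshold of $T_{pr}$ cannot be improved, although its power can be improved throughout the window below it. Since $r_{el}(c)=\sqrt{1-c/2}\;r_{el}^*$, the statistic (8) is uniformly consistent on a range of separations where $T_{el}$ has trivial worst-case power.

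The gap is much larger when $n-p\to d$. There the Bonferroni tests fail at every fixed separation, while Theorem 1(c) gives consistency as soon as $\rho_n/\varepsilon_n\to\infty$.

| $c$ | $r_{pr}(0)$ | $r_{pr}(c)=r^*_{pr}$ | $r_{el}(0)$ | $r_{el}(c)$ | $r^*_{el}$ | $\pi(c)$ |
|---|---|---|---|---|---|---|
| 0.2 | 0.45 | 0.50 | 1.05 | 1.06 | 1.12 | 0.06 |
| 0.5 | 0.71 | 1.00 | 1.12 | 1.22 | 1.41 | 0.09 |
| 0.9 | 0.95 | 3.00 | 1.20 | 2.35 | 3.16 | 0.21 |
| 0.99 | 0.99 | 9.95 | 1.22 | 7.11 | 10.00 | 0.38 |

*Table 1: Thresholds in units of $\varepsilon_n$, and the limiting minimax power just below the jump for $\alpha=0.05$.*

## 7 Summary

For Gaussian data with observed factors and $p/n\to c\in(0,\infty)$, we have found the limiting minimax power against a large multiple correlation and against a large partial correlation. When $c<1$, the test $T_{pr}$ has the best possible consistency threshold, and the threshold of $T_{el}$ is improved to the optimum by (8). Uniform consistency remains possible at $c=1$ and is impossible for $c>1$.

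We have not treated the point $r=r_\bullet(c)$ or separation measured by a determinant. The tests which approach the limit inside the window depend on the separation through $\theta$. All power statements are asymptotic.

## 8 Appendix

We write $Y=Z\Sigma^{1/2}$, where $Z$ has i.i.d. $\mathcal N(0,1/n)$ entries and columns $z_j$. The matrices $Z_J$ and $Z_{-J}$ consist of the columns inside and outside $J$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. When studying functions of $\hat R$, we may assume that $\Sigma$ is a correlation matrix. We use the following known facts.

**(F1)** (Gaussian Poincaré and concentration inequalities [3].) We have $\operatorname{Var}f(Z)\le n^{-1}\mathbb E\|\nabla f\|_F^2$. If $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2\ell^2/(2n)}$ for all real $u$. Every moment of $\|Z\|$ is bounded. Note that $\operatorname{tr}f(Z^\top Z)$ is $O(\sqrt n)$-Lipschitz if $\sqrt x f'(x)$ is bounded.

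**(F2)** For a standard normal vector $y$, a symmetric matrix $A$ and $x>0$,

$$\mathbb P\big(y^\top Ay>\operatorname{tr}A+2\|A\|_F\sqrt x+2\|A\|x\big)\le e^{-x}.$$

If $\|A\|\le1/2$, then

$$\ln\mathbb Ee^{y^\top Ay/2}=-\tfrac12\ln\det(I-A)=\tfrac12\operatorname{tr}A+\tfrac14\|A\|_F^2+O(\|A\|\,\|A\|_F^2)$$

(see [3, Chapter 2]).

**(F3)** (Bai and Silverstein [1, Theorem 1.1], with the variance in Chebyshev form.) Let $f$ be analytic near $[(1-\sqrt c)^2\mathbf 1_{\{c<1\}},(1+\sqrt c)^2]$, and write $f(1+c+2\sqrt c\cos\varphi)=\sum_{k\ge0}\hat f_k\cos k\varphi$. After subtraction of a deterministic sequence, $\operatorname{tr}f(Z^\top Z)$ converges in law to $\mathcal N(0,\frac12\sum_kk\hat f_k^2)$.

**(F4)** (Leung and Shao [12, Theorem 2.1].) The test which rejects when $\sum_{i<j}\hat R_{ij}^2>p(p-1)/(2n)+c_nz_{1-\delta}$ has asymptotic size $\delta$. For fixed $x>0$, its smallest power over correlation matrices with $\|\Sigma-I\|_F\ge x\sqrt{c_n}$ tends to $\Phi(x^2/2-z_{1-\delta})$.

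**(F5)** (Cai and Jiang [4].) For $k$ independent uniform unit vectors in $\mathbb R^m$, with $m\ge k\to\infty$, the largest absolute inner product of two distinct vectors is $(2+o_P(1))\sqrt{\ln k/m}$.

### Proof of Lemma 1

The data are equivalent to $(F,XO_1,Y)$. Given $F$, the matrix $XO_1$ is $BFO_1$ plus Gaussian noise independent of $Y$, and $FO_1$ is invertible almost surely.

Give $B$ independent $\mathcal N(0,k^2)$ entries. For fixed $F$ and $\Sigma$, the total variation distance between the laws of $XO_1$ and $BFO_1$ tends to zero as $k\to\infty$. Indeed, after division by $k$ both are centred Gaussian, with the same nonsingular limiting covariance.

For a test $\phi$, put $\phi_k(Y)=\mathbb E\{\phi(F,BFO_1,Y)\mid Y\}$. This function does not involve $\Sigma$. For each $\Sigma$, the difference between $\mathbb E_\Sigma\phi_k$ and the average of $\mathbb E_{B,\Sigma}\phi$ over $B$ tends to zero. A weak-star subsequential limit $\phi^*$ of $\phi_k$ therefore satisfies

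$$\inf_B\mathbb E_{B,\Sigma}\phi\le\mathbb E_\Sigma\phi^*\le\sup_B\mathbb E_{B,\Sigma}\phi\qquad\text{for all }\Sigma.\qquad\square$$

### Proof of Lemma 2

Let $\nu_k>-1$ be the eigenvalues of $\Gamma$. They sum to zero.

(a) We have $-\ln\det\Sigma_\tau=\sum_k\{\tau\nu_k-\ln(1+\tau\nu_k)\}$. Each summand is nonnegative and is a decreasing function of $\nu_k$ on $(-1,0]$. Some $\nu_k$ is at most $-\theta$, which gives the bound.

(b) Note that $N=\gamma^{-1}\Gamma^2\Sigma_\tau^{-1}$. Put $N'=\Gamma^2\Omega=\Omega-I+\Gamma\succeq0$. The function $(1+\nu)/(1+\tau\nu)$ is nondecreasing, equals $\gamma$ at $\nu=-\theta$, and is constant if $\tau=1$. Hence $N\succeq N'$, and in particular $N_{jj}\ge N'_{jj}=\lambda_j$.

Let $e_j$ be the unit vectors and choose $u=\pm1$ with $u\omega_{ij}=|\omega_{ij}|$. Since $N'_{ii}+N'_{jj}\ge2uN'_{ij}$,

$$\tfrac14(e_i+ue_j)^\top N(e_i+ue_j)-u\sigma_{ij}\ \ge\ uN'_{ij}-u\sigma_{ij}=|\omega_{ij}|\ \ge\ |\psi_{ij}|.$$

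The last step uses $\omega_{jj}=1+N'_{jj}\ge1$. The left side is at most the expression in the lemma. $\square$

The proofs of Theorems 2 and 3 rest on the next lemma. Fix $0<\theta<c_*$ and put $g=\tau/(1-\theta)$, so that $\kappa g=1-\tau$ and $\kappa+1-\theta=1/g$. Write $s=s(\theta)$, $r_\bullet=r_\bullet(\theta)$, and

$$G=(S+\kappa I)^{-1},\qquad Q=(YY^\top+\kappa I)^{-1},\qquad W=\kappa Q-(1-\theta)I,$$

$$\xi=\tfrac12\{\tau\operatorname{tr}S-\ln\det(S+\kappa I)\},\qquad v=\theta^2/r_{pr}^2.$$

**Lemma 3.** *Fix $C_0<\infty$. Uniformly over correlation matrices with $\|\Gamma\|_F\le C_0$:*

*(a) $\mathbb E\operatorname{tr}W=O(1)$ and $\max_{i,j}\mathbb E|\hat\omega_{ij}-(\Sigma_\tau^{-1})_{ij}|=O(n^{-1/2})$.*

*(b) If $\Sigma=I$, then $n^{-1}\|W\|_F^2\to v$ in $L^1$ and $\xi-\mathbb E\xi\xrightarrow{d}\mathcal N(0,s^2)$. Moreover, $\mathbb Ee^{u(\xi-\mathbb E\xi)}=O(1)$ for each real $u$.*

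*(c) There are constants $l_n$, not depending on $\Sigma$, such that $L-l_n+\ln\det\Sigma_\tau\xrightarrow{d}\mathcal N(0,4s^2)$.*

*Proof.* (a) Let $o_k$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\mu_k=1+\nu_k$. The vectors $y_k=Zo_k$ are i.i.d. $\mathcal N_n(0,I/n)$, and $YY^\top=\sum_k\mu_ky_ky_k^\top$. Let $Q_k$ be $Q$ with the $k$th summand omitted. Put $x_k=y_k^\top Q_ky_k$ and $m=n^{-1}\mathbb E\operatorname{tr}Q\le1/\kappa$.

We have $|\operatorname{tr}Q-\operatorname{tr}Q_k|\le1/\kappa$, and $\operatorname{Var}\operatorname{tr}Q_k=O(1)$ by (F1). Hence $\mathbb Ex_k=m+O(1/n)$ and $\operatorname{Var}x_k=O(1/n)$. The Sherman–Morrison formula and a second-order Taylor expansion give

$$\mathbb E\,y_k^\top Qy_k=\mathbb E\frac{x_k}{1+\mu_kx_k}=\frac{m}{1+\mu_km}+O(1/n).$$

Take the expected trace of $Q(YY^\top+\kappa I)=I$, and use $\sum\nu_k=0$ and $\sum\nu_k^2\le C_0^2$. This yields

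$$1=\kappa m+\frac1n\sum_k\frac{\mu_km}{1+\mu_km}+O(1/n)=\kappa m+\frac{c_nm}{1+m}+O(1/n).$$

The function $\kappa m+c_nm/(1+m)$ has derivative at least $\kappa$ and equals one at $\tau/(1-\tau)$. Thus $m=\tau/(1-\tau)+O(1/n)$. This proves $\mathbb E\operatorname{tr}W=O(1)$ and

$$\mathbb E\,y_k^\top Qy_k=\frac{\tau}{1+\tau\nu_k}+O(1/n).\tag{9}$$

By sign symmetry, $\mathbb Ey_k^\top Qy_l=0$ for $k\ne l$. Also $\kappa G=I-Y^\top QY$. The gradient of $G_{ij}$ in $Y$ is $-YG(e_ie_j^\top+e_je_i^\top)G$, which is bounded because $\|YG\|\le\kappa^{-1/2}$. So (9) and (F1) imply

$$\|\mathbb EG-g\Sigma_\tau^{-1}\|=O(1/n),\qquad\mathbb E(G_{ij}-\mathbb EG_{ij})^4=O(n^{-2}).\tag{10}$$

Write $D=\operatorname{diag}(S)=I+\Delta$, with $\Delta=\operatorname{diag}(\Delta_j)$. Since $nS_{jj}\sim\chi_n^2$, we have

$$\mathbb E\Delta_j^2=2/n,\qquad\mathbb E\|\Delta\|^2=O(\ln n/n),\qquad\mathbb E\|\Delta\|_F^4=O(1),$$

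and $\mathbb P(\|\Delta\|>1/2)$ is exponentially small. The matrix $g\hat\Omega=D^{1/2}(S+\kappa D)^{-1}D^{1/2}$ always has norm at most $1/\kappa$. On the event $\|\Delta\|\le1/2$,

$$g\hat\omega_{ij}=G_{ij}-\kappa\sum_kG_{ik}\Delta_kG_{kj}+O(|\Delta_i|+|\Delta_j|+\|\Delta\|^2).$$

By (10) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_kG_{ik}^2|\Delta_k|\le Cn^{-1/2}\sum_k\{(\mathbb EG_{ik})^2+n^{-1}\}=O(n^{-1/2}).$$

Together with $2|G_{ik}G_{kj}|\le G_{ik}^2+G_{jk}^2$, this proves (a).

(b) By the Marchenko–Pastur theorem, for $x>0$ the quantity $n^{-1}\operatorname{tr}(ZZ^\top+xI)^{-1}$ tends to the positive root $m(x)$ of $x=1/m-c/(1+m)$. Likewise, $n^{-1}\operatorname{tr}(ZZ^\top+xI)^{-2}\to-m'(x)$. At the limiting value of $\kappa$ we have $\kappa m=1-\theta$ and $-m'=m^2/(1-\theta^2/c)$. Since $\|W\|\le1$, it follows that, in $L^1$,

$$n^{-1}\|W\|_F^2\to\frac{(1-\theta)^2}{1-\theta^2/c}-(1-\theta)^2=v.$$

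The exponential moments of $\xi-\mathbb E\xi$ are bounded by (F1), because the log-determinant is $O(\sqrt n)$-Lipschitz and $n\operatorname{tr}S\sim\chi^2_{np}$.

By the Poincaré inequality, replacing $\tau$ and $\kappa$ by their limits changes $\xi-\mathbb E\xi$ by $o_P(1)$. With these limits, put $w=\theta/\sqrt c<1$. For $x=1+c+2\sqrt c\cos\varphi$ we have $\tau(x+\kappa)=|1+we^{\mathrm i\varphi}|^2$. Hence $f(x)=\{\tau x-\ln(x+\kappa)\}/2$ has $\hat f_1=0$ and $\hat f_k=(-w)^k/k$ for $k\ge2$. The variance in (F3) is $\frac12\sum_{k\ge2}w^{2k}/k=s^2$. Uniform integrability allows centring at the mean.

(c) A superscript $0$ marks a quantity computed from $Z$ in place of $Y=Z\Sigma^{1/2}$. We have

$$L=-\ln\det(S+\kappa I)-\ln\det(I+\kappa G\Delta)+\ln\det(I+\Delta).$$

Expand the last two terms to second order. The remainder is $O_P(\|\Delta\|\,\|\Delta\|_F^2)=o_P(1)$, so

$$L=2\xi-\tau p-\kappa\Psi_1+\tfrac12\kappa^2\Psi_2-\tfrac12\Psi_3+o_P(1),\tag{11}$$

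where

$$\Psi_1=\sum_j(G_{jj}-g)\Delta_j,\qquad\Psi_2=\operatorname{tr}(G\Delta G\Delta),\qquad\Psi_3=\operatorname{tr}\Delta^2.$$

Their gradients in $Y$ are

$$2Y\operatorname{diag}(G-gI)-2YG\Delta G,\qquad4Y\operatorname{diag}(G\Delta G)-4YG\Delta G\Delta G,\qquad4Y\Delta.$$

By (10) and $\|\Sigma_\tau^{-1}-I\|_F=O(1)$, each has a squared Frobenius norm with bounded mean. Thus $\operatorname{Var}\Psi_k=O(1/n)$ for $k=1,2,3$.

Next we show that $\Psi_k-\Psi_k^0=o_P(1)$. The resolvent identity gives $\|G-G^0\|_F\le C\|Z\|^2$. Since $\Sigma^{1/2}e_j$ is a unit vector, $\Delta_j-\Delta_j^0$ has mean zero and variance at most $4|\Sigma^{1/2}e_j-e_j|^2/n$. Therefore $\mathbb E\|\Delta-\Delta^0\|_F^2\le4C_0^2/n$, and

$$\|G\Delta-G^0\Delta^0\|_F\le\|G-G^0\|_F\|\Delta\|+\kappa^{-1}\|\Delta-\Delta^0\|_F=o_P(1).$$

This settles $k=2,3$. For $k=1$ it suffices to compare means. Gaussian integration by parts gives

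$$\mathbb E\Psi_1=\frac1n\sum_j\mathbb E\{Y^\top(\nabla G_{jj})\Sigma\}_{jj}=-\frac2n\,\mathbb E\sum_j(1-\kappa G_{jj})(G\Sigma)_{jj}.$$

Hence $|\mathbb E\Psi_1-\mathbb E\Psi_1^0|\le Cn^{-1}\sqrt p\,(\mathbb E\|G-G^0\|_F+C_0)\to0$.

It remains to compare $\xi$ with $\xi^0$. The difference $\operatorname{tr}S-\operatorname{tr}S^0=\sum_k\nu_k|y_k|^2$ has mean zero and variance at most $2C_0^2/n$. For $0\le x\le1$ put $h(x)=\ln\det\{Z(I+x\Gamma)Z^\top+\kappa I\}$. Then $h(1)-h(0)$ is the difference of the two log-determinants. Its gradient in $Z$ is $2(QZ\Sigma-Q^0Z)$, with Frobenius norm at most $C(1+\|Z\|^3)$. So its variance is $O(1/n)$. Applying (9) to the correlation matrices $I+x\Gamma$ gives

$$\mathbb E\{h(1)-h(0)\}=\int_0^1\sum_k\nu_k\Big\{\frac{\tau}{1+\tau x\nu_k}+O(1/n)\Big\}dx=\ln\det\Sigma_\tau+O(n^{-1/2}).$$

Thus $2\xi=2\xi^0-\ln\det\Sigma_\tau+o_P(1)$. Part (c) now follows from (11) and (b). $\square$

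### Proof of Theorem 2

(a) Choose $t<1$ with $tr_\bullet>r$, and use the prior (6)–(7).

*Step 1: the prior concentrates on the alternative.* The variable $x=\ln|\zeta|^2$ has density proportional to

$$\exp\Big[\frac n2\big\{c_nx-\ln(d_n+e^x)-\kappa e^x\big\}\Big],$$

with deterministic $d_n\to1$. The functions in braces are concave. They converge locally uniformly to a strictly concave function whose maximum is at $e^x=\theta/(1-\theta)$. Hence $1/(1+|\zeta|^2)\to1-\theta$ in prior probability. By (6) and the Sherman–Morrison formula,

$$\Omega_{JJ}=I+E+\theta aa^\top,\qquad\Sigma_{JJ}=I-E+o_P(\varepsilon_n).$$

For $J=\{j\}$ this gives $\lambda_j=(tr_{pr}+o_P(1))\varepsilon_n$. For $J=\{i,j\}$ it gives

$$\psi_{ij}=(b+\theta a_0^2)(1+o(1))=(tr_{el}+o(1))\varepsilon_n.$$

So $\Lambda_\bullet\ge r\varepsilon_n$ with prior probability tending to one.

*Step 2: the likelihood ratio.* In the rest of the proof, probabilities refer to $\Sigma=I$, so that $Y=Z$. Let $W_J$ and $\xi_J$ be $W$ and $\xi$ computed from $Z_{-J}$, and put

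$$P_J=W_J+(1-\theta)I=\kappa(Z_{-J}Z_{-J}^\top+\kappa I)^{-1}.$$

The likelihood ratio at $\Omega$ is $(\det\Omega)^{n/2}\exp[-\frac n2\operatorname{tr}\{(\Omega-I)S\}]$. Its determinant cancels against (7). Completing the square gives

$$\int e^{-\frac n2(|Z_Ja+Z_{-J}\zeta|^2+\kappa|\zeta|^2)}d\zeta\ \propto\ \det(Z_{-J}^\top Z_{-J}+\kappa I)^{-1/2}\,e^{-\frac n2a^\top Z_J^\top P_JZ_Ja}.$$

The mixture likelihood ratio is therefore exactly proportional to $\sum_Je^{\xi_J}\ell_J$, where

$$\ell_J=\exp\Big[-\frac n2\big\{a^\top Z_J^\top W_JZ_Ja+\operatorname{tr}(EZ_J^\top Z_J)\big\}-\frac V2\Big].$$

The constant $V$ is at our disposal. With $v_n=n^{-1}\mathbb E\|W\|_F^2\to v$, we take

$$V=\frac n2\big(v_n|a|^4+\|E\|_F^2\big)=(2qt^2+o(1))\ln p.$$

The second equality follows from the definitions of $a$ and $E$.

*Step 3: exponential moments.* Let $\mathcal I$ be a set of at most four indices. Let $A_1,A_2$ be deterministic symmetric matrices of order $|\mathcal I|$ with entries $O(\varepsilon_n)$ and $\operatorname{tr}A_2=0$. Given $Z_{-\mathcal I}$, apply (F2) to $A_1\otimes W_{\mathcal I}+A_2\otimes I_n$. We obtain

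$$\mathbb E\Big[e^{\frac n2\operatorname{tr}(A_1Z_{\mathcal I}^\top W_{\mathcal I}Z_{\mathcal I}+A_2Z_{\mathcal I}^\top Z_{\mathcal I})}\,\Big|\,Z_{-\mathcal I}\Big]=e^{\frac n4(v_n\|A_1\|_F^2+\|A_2\|_F^2)+\eta},\tag{12}$$

where

$$|\eta|\le C\varepsilon_n\Big(|\operatorname{tr}W_{\mathcal I}|+\big|\,\|W_{\mathcal I}\|_F^2-nv_n\big|\Big)+Cn\varepsilon_n^3.$$

The matrix $W_{\mathcal I}-W$ has rank at most four and norm at most one. So $\operatorname{tr}W_{\mathcal I}$ and $\|W_{\mathcal I}\|_F^2-nv_n$ have bounded means, by Lemma 3(a) and the definition of $v_n$. Both are $O(\sqrt n)$-Lipschitz in $Z$. Since $n\varepsilon_n^3\to0$, (F1) shows that $e^\eta\to1$ in $L^2$. In particular, for fixed $u>0$,

$$\mathbb E(\ell_J\mid Z_{-J})\to1\ \text{ in }L^2,\qquad\mathbb E\ell_J^{1+u}=(1+o(1))e^{u(1+u)V/2}.\tag{13}$$

*Step 4: the set $J$ is undetectable.* We show that

$$\binom pq^{-1}\sum_J\ell_J\to1\quad\text{in probability}.\tag{14}$$

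Take $t^2<t_1<1$ and put $\bar\ell_J=\ell_J\mathbf 1\{\ell_J\le p^{qt_1}\}$. By (13), for small $u>0$,

$$\mathbb E(\ell_J-\bar\ell_J)\le p^{uq\{(1+u)t^2-t_1\}+o(1)}\to0,\qquad\mathbb E\bar\ell_J^{\,2}\le p^{qt_1}\mathbb E\ell_J=o(p^q).$$

For $J\ne J'$, put $\mathcal I=J\cup J'$ and $\tilde Z=Z_{\mathcal I\setminus J}$. The Woodbury formula gives

$$W_{\mathcal I}-W_J=P_{\mathcal I}\tilde Z(\kappa I+\tilde Z^\top P_{\mathcal I}\tilde Z)^{-1}\tilde Z^\top P_{\mathcal I}.$$

By (F2), we have $|z_i^\top P_{\mathcal I}z_k|\le n^{-1/3}$ for all distinct $i,k\in\mathcal I$, except on an event of probability at most $C\exp(-n^{1/3}/C)$. That event contributes $o(1)$ to $\mathbb E\bar\ell_J\bar\ell_{J'}$, because $\bar\ell_J\bar\ell_{J'}\le p^4$. Outside it, replacing $W_J$ and $W_{J'}$ by $W_{\mathcal I}$ changes $\ln(\ell_J\ell_{J'})$ by $O(n^{1/3}\varepsilon_n)=o(1)$.

Let $a_J$ and $E_J$ be $a$ and $E$ placed on $J$ and padded with zeros. Apply (12) with $A_1=-a_Ja_J^\top-a_{J'}a_{J'}^\top$ and $A_2=-E_J-E_{J'}$. Since $\operatorname{tr}(E_JE_{J'})=0$,

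$$\mathbb E\bar\ell_J\bar\ell_{J'}\le(1+o(1))\exp\Big\{\frac n2v_n(a_J^\top a_{J'})^2\Big\}.$$

For disjoint sets this bound is $1+o(1)$. Otherwise $q=2$ and $a_J^\top a_{J'}=|a|^2/2$, so the bound is at most $(1+o(1))e^{V/4}=p^{t^2+o(1)}$. Such pairs $(J,J')$ form a fraction $O(1/p)$ of all pairs. The average of the $\bar\ell_J$ thus has mean $1+o(1)$ and second moment at most $1+o(1)$. This proves (14).

*Step 5: the limit of the likelihood ratio.* The Schur complement formula gives

$$\xi-\xi_J=\frac\tau2\|Z_J\|_F^2-\frac12\ln\det(\kappa I+Z_J^\top P_JZ_J).$$

By (F2) and $\operatorname{tr}W=O_P(1)$, we have $Z_J^\top Z_J\to I$ and $Z_J^\top P_JZ_J\to(1-\theta)I$ in probability, uniformly in $J$. So $\xi-\xi_J$ tends to a constant, uniformly in $J$. It is bounded in absolute value by $C(1+\|Z_J\|_F^2)$, so its mean has the same limit. Hence

$$\max_J\big|(\xi_J-\mathbb E\xi_J)-(\xi-\mathbb E\xi)\big|=o_P(1).$$

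Together with (14) and Lemma 3(b), this gives

$$\mathcal L:=\binom pq^{-1}\sum_Je^{\xi_J-\mathbb E\xi_J-s^2/2}\,\ell_J\ \xrightarrow{d}\ e^{s\mathcal Z-s^2/2},\qquad\mathcal Z\sim\mathcal N(0,1).$$

As in Lemma 3(b), $\xi_J-\mathbb E\xi_J$ has bounded exponential moments. Conditioning on $Z_{-J}$ and using (13), we get $\mathbb E\mathcal L\to1$.

The mixture likelihood ratio is $\mathcal L^*=\mathcal L/\mathbb E\mathcal L$. It is uniformly integrable, since its limit has mean one. For every test $\phi$ of level $\alpha$ and $k=\exp(sz_{1-\alpha}-s^2/2)$,

$$\mathbb E\phi\mathcal L^*\le k\alpha+\mathbb E(\mathcal L^*-k)_+\to\Phi(s-z_{1-\alpha}).\tag{15}$$

Step 1 and Lemma 1 complete the proof of (a).

(b) Fix a large $n$. Take $\Omega=(1-1/p)I+\zeta\zeta^\top$, where $\zeta\in\mathbb R^p$ has density (7) and $\kappa>0$ is now a free parameter.

Since $p>n$, the function $(\det\Omega)^{-n/2}$ is not integrable in $\zeta$. Hence $|\zeta|\to\infty$ in probability as $\kappa\downarrow0$. The direction of $\zeta$ is uniform, so $|\psi_{12}|\to1$ and $1+\lambda_1\ge(1-\psi_{12}^2)^{-1}\to\infty$ in probability. The prior probability of $\Lambda_\bullet\ge\rho_n$ therefore tends to one.

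As in Step 2, the mixture likelihood ratio is proportional to

$$\det(ZZ^\top+\kappa I_n)^{-1/2}\exp\{\|Z\|_F^2/(2c_n)\}.$$

As $\kappa\downarrow0$, this increases to a multiple of $e^{\xi^*}$, where

$$\xi^*=\tfrac12(\operatorname{tr}S^*-\ln\det S^*),\qquad S^*=ZZ^\top/c_n,\qquad pS^*\sim\mathcal W_n(p,I).$$

Here $p\operatorname{tr}S^*\sim\chi_{np}^2$, and $\ln\det(pS^*)$ is a sum of independent variables $\ln\chi_k^2$ with $p-n<k\le p$. On bounded intervals, the cumulant generating function of each summand has second derivative $O(1/n)$. So $\mathbb Ee^{u(\xi^*-\mathbb E\xi^*)}=O(1)$ for each real $u$.

By monotone convergence, the likelihood ratio tends in $L^1$ to $e^{\xi^*}/\mathbb Ee^{\xi^*}$ as $\kappa\downarrow0$. Thus $\beta_n^\bullet(\rho_n)\le\sup_\phi\mathbb E(\phi e^{\xi^*})/\mathbb Ee^{\xi^*}$, where $\phi$ ranges over tests of level $\alpha$.

Now let $n\to\infty$. Apply (F3) with $n$ and $p$ interchanged and $f(x)=(x-\ln x)/2$. The calculation in Lemma 3(b), with $w=c^{-1/2}$, gives $\xi^*-\mathbb E\xi^*\xrightarrow{d}\mathcal N(0,s(1)^2)$. The claim follows as in (15). $\square$

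### Proof of Theorem 3

We first bound the critical values.

**Lemma 4.** *Under $H_0$ we have $M_\bullet\le(r_\bullet(\theta)+o_P(1))\varepsilon_n$ for fixed $0<\theta<c_*$. In the unregularized case the same holds with $r_\bullet(c)$.*

*Proof.* In the unregularized case, let $g=1/(1-c_n)$ and evaluate $r_\bullet$ and $v$ at $\theta=c$, so that $v=c(1-c)$.

Let $U$ be $Z$ with its columns scaled to unit length, so that $\hat R=U^\top U$. For $|J|\le2$ put

$$\tilde W_J=\theta I-U_{-J}(U_{-J}^\top U_{-J}+\kappa I)^{-1}U_{-J}^\top.$$

This matrix has norm at most one and is independent of $Z_J$. We claim that, uniformly in $J$,

$$n^{-1}\operatorname{tr}\tilde W_J=O_P(n^{-1/2}),\qquad n^{-1}\|\tilde W_J\|_F^2=v+o_P(1).\tag{16}$$

Since $\tilde W_J-\tilde W_\emptyset$ has rank at most two, it suffices to consider $J=\emptyset$. If $\kappa=0$, then $\theta I-\tilde W_\emptyset$ is a projection of rank $p$, and (16) is immediate. If $\kappa>0$, then $\operatorname{tr}\tilde W_\emptyset=(1-\tau)(\operatorname{tr}\hat\Omega-p)$, and $\|\tilde W_\emptyset-W\|=o_P(1)$ because $\|U-Z\|=o_P(1)$. So Lemma 3(a) and (b) give (16).

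The Schur complement formula yields

$$(\hat\Omega_{JJ})^{-1}=I+\tau(\hat R_{JJ}-I)+gU_J^\top\tilde W_JU_J.$$

By (F2), (16) and a union bound, all entries of $Z_J^\top\tilde W_JZ_J$ and $Z_J^\top Z_J-I$ are $O_P(\varepsilon_n)$, uniformly in $J$. Expand the inverse to first order and replace $U_J$ by $Z_J$; both steps cost $O_P(\varepsilon_n^2)$. Since $g/(\gamma\tau^2)\to r_{pr}/\sqrt v$, we obtain, uniformly in $J$ and $i\ne j$,

$$\hat N_{JJ}=-\frac{r_{pr}}{\sqrt v}Z_J^\top\tilde W_JZ_J+o_P(\varepsilon_n),\qquad\hat R_{ij}=z_i^\top z_j+o_P(\varepsilon_n).$$

Up to $o_P(\varepsilon_n)$, therefore, $M_{pr}$ is the maximum of the forms $-r_{pr}v^{-1/2}z_j^\top\tilde W_{\{j\}}z_j$. Likewise, $M_{el}$ is the maximum over $i<j$ and $u=\pm1$ of

$$-\frac{r_{pr}}{4\sqrt v}(z_i+uz_j)^\top\tilde W_{\{i,j\}}(z_i+uz_j)-uz_i^\top z_j.$$

Let $q=1$ in the first case and $q=2$ in the second. Given $Z_{-J}$, each form is $y^\top Ay$ with $y=\sqrt n\operatorname{vec}Z_J$ standard normal. By (16), uniformly over the forms,

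$$\operatorname{tr}A=O_P(n^{-1/2}),\qquad\|A\|=O(1/n),\qquad n\|A\|_F^2=r_\bullet^2/q+o_P(1).$$

For $q=2$, the last relation uses $r_{pr}^2/4+1/2=r_{el}^2/2$. There are at most $p^q$ forms. Apply (F2) with $x=q\ln p+\ln\ln p$ and take a union bound. $\square$

By Lemma 4, each fixed null quantile of $M_\bullet$ is at most $(r_\bullet+o(1))\varepsilon_n$. Also $\hat R_{ij}=\sigma_{ij}+O_P(n^{-1/2})$ for each pair, uniformly over correlation matrices.

(a) We have $nS_{jj}\sim\chi_n^2$. For every fixed $x\ne0$, we also have $n\,x^\top\Omega x/x^\top S^{-1}x\sim\chi^2_{n-p+1}$ (Muirhead [13, Theorem 3.2.12]). Take $x=e_j$ and $x=e_i/\sqrt{\omega_{ii}}\pm e_j/\sqrt{\omega_{jj}}$. For each pair $i,j$, and uniformly over all correlation matrices, this gives

$$\hat\omega_{ij}=\omega_{ij}+\sqrt{\omega_{ii}\omega_{jj}}\;O_P(n^{-1/2}).\tag{17}$$

Choose an index or a pair which attains $\Lambda_\bullet$. Let $\Theta=\lambda_j$ or $\Theta=\frac14(\lambda_i+\lambda_j)+\frac12|\omega_{ij}-\sigma_{ij}|$, respectively. Lemma 2(b) with $\tau=1$ gives $\Theta\ge r\varepsilon_n$. Since $\omega_{jj}=1+\lambda_j$, (17) implies

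$$M_\bullet\ge\Theta-(1+\Theta)\,O_P(n^{-1/2}).$$

This exceeds the critical value with probability tending to one.

(b) The level is at most $\alpha$ by the union bound. For large $n$, the null $(1-\delta)$-quantile of Schott's statistic is at most the threshold in (F4) for size $\delta/2$. So we can choose $C_0$ such that this component rejects with probability at least $\pi(\theta)-o(1)$ whenever $\|\Gamma\|_F>C_0$.

Now suppose that $\|\Gamma\|_F\le C_0$ and $\Lambda_\bullet\ge r\varepsilon_n$. Let $\mu$ be the smallest eigenvalue of $\Sigma$.

If $\mu\le1-\theta$, Lemma 2(a) gives $-\ln\det\Sigma_\tau\ge2s^2-o(1)$. By Lemma 3(c), the critical value of $L$ is $l_n+2sz_{1-\alpha+2\delta}+o(1)$. By the same lemma, $L$ exceeds it with probability at least $\Phi(s-z_{1-\alpha+2\delta})-o(1)$.

If $\mu\ge1-\theta$, apply Lemmas 2(b) and 3(a) to an index or a pair which attains $\Lambda_\bullet$. They give $M_\bullet\ge r\varepsilon_n-O_P(n^{-1/2})$. So $M_\bullet$ rejects with probability tending to one.

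All these bounds are uniform in $\Sigma$. $\square$

### Proof of Theorem 1

Letting $\delta\downarrow0$ in Theorem 3(b) gives $\liminf\beta_n^\bullet(r\varepsilon_n)\ge\pi(\theta)$ for $r>r_\bullet(\theta)$. Theorem 2(a) gives $\limsup\beta_n^\bullet(r\varepsilon_n)\le\pi(\theta)$ for $r<r_\bullet(\theta)$. Part (b) follows because $\beta_n^\bullet$ is monotone, $r_\bullet$ is strictly increasing and $\pi$ is continuous.

For (a), let $\theta\downarrow0$ and note that the constant test has power $\alpha$. Part (c) follows from Theorem 3(a) if $c<1$. If $c=1$, let $\theta\uparrow1$, so that $\pi(\theta)\to1$. For (d), let $\theta\uparrow1$ and use Theorem 2(b). $\square$

### Proof of Theorem 4

(a) Use the unregularized $\hat\Omega$. The statistics $T_j$ and $T_{ij}$ are increasing functions of $\hat\omega_{jj}-1$ and $|\hat\psi_{ij}|$. We claim that, on these scales, both critical values equal $(r_\bullet^*+o(1))\varepsilon_n$. The exact value is at most the Bonferroni value, so it suffices to bound the latter from above and the former from below.

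*Upper bounds.* Under $H_0$, $\hat\omega_{jj}=(1-c_n)|y|^2/y^\top\Pi y$, where $y$ is standard normal and $\Pi$ is an independent projection of rank $n-p+1$. Thus $\hat\omega_{jj}>1+r\varepsilon_n$ if and only if $y^\top Ay>0$, with $A=(1-c_n)I-(1+r\varepsilon_n)\Pi$. Here

$$\operatorname{tr}A=-(1-c+o(1))\,nr\varepsilon_n,\qquad\|A\|_F^2=(c(1-c)+o(1))\,n,\qquad\|A\|=O(1).$$

By (F2), this event has probability $o(1/p)$ if $r>r_{pr}^*$.

If $\psi_{ij}=0$, then $|\hat\psi_{ij}|$ is distributed as the absolute value of a coordinate of a uniform unit vector in $\mathbb R^{n-p+2}$. Hence

$$\mathbb P(|\hat\psi_{ij}|>x)\le2e^{-(n-p)x^2/2}.\tag{18}$$

This is $o(p^{-2})$ for $x=r\varepsilon_n$ with $r>r_{el}^*$.

*Lower bounds.* Suppose that the exact critical value for $T_{pr}$ were at most $r'\varepsilon_n$ along a subsequence, with $0<r'<r_{pr}^*$. By (17), the test would be uniformly consistent along this subsequence at any $r\in(r',r_{pr}^*)$. This contradicts Theorem 2(a).

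For $T_{el}$, take $k=\lfloor p/\ln p\rfloor$ and $m=n-p+k$. Project the first $k$ columns of $Z$ onto the orthogonal complement of the remaining columns. After rescaling, this gives i.i.d. vectors $y_1,\dots,y_k\sim\mathcal N_m(0,I/m)$. For $i<j\le k$,

$$|\hat\psi_{ij}|=\frac{|y_i^\top(I-\Pi_{ij})y_j|}{|(I-\Pi_{ij})y_i|\,|(I-\Pi_{ij})y_j|},$$

where $\Pi_{ij}$ projects onto the span of the other $k-2$ vectors. By (F2), $\max|y_i^\top\Pi_{ij}y_j|=O_P(n^{-1/2})$, and the denominators and the norms $|y_i|$ tend to one uniformly. Now (F5) gives $\max|\hat\psi_{ij}|\ge(r_{el}^*-o_P(1))\varepsilon_n$. The claim is proved.

*Power.* For $r>r_\bullet^*$, uniform consistency follows from (17). For $r<r_\bullet^*$, let $\sigma_{12}$ be the only nonzero correlation, chosen so that $\Lambda_\bullet=r\varepsilon_n$.

The statistics whose indices all exceed two depend on the first two columns of $Y$ only through their span. They therefore have their null joint law, and they reject with probability at most $\alpha$. By (17), the statistics $T_1,T_2$ (for $pr$) or $T_{12}$ (for $el$) reject with probability $o(1)$. By (18), the statistics $T_{1j},T_{2j}$ with $j>2$ reject with total probability at most $p^{-1+o(1)}$.

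(b) Let $\sigma_{12}\in(0,1)$ be the only nonzero correlation. Then $\Lambda_{el}=\sigma_{12}$ and $\Lambda_{pr}=\sigma_{12}^2/(1-\sigma_{12}^2)$, so we can fix $\sigma_{12}$ with $\Lambda_\bullet=\rho$.

All statistics except $T_1$, $T_2$ and $T_{12}$ have their null marginal laws. In each Bonferroni test, they contribute at most $\alpha$ to the rejection probability.

By the two chi-square laws preceding (17), $(\hat R^{-1})_{jj}/(1+\lambda_j)$ is the ratio of a $\chi_n^2$ variable and a $\chi_{d+1}^2$ variable. Hence $T_1$ and $T_2$ are bounded in probability. The law of $T_{12}$ depends only on $d$ and $\sigma_{12}$ by [2, Theorem 1]. The Bonferroni critical values tend to infinity, because $\mathcal F_{1,d+1}$ and the limit of $\mathcal F_{p-1,d+1}$ have unbounded support. So these three statistics reject with probability $o(1)$. $\square$
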